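\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Fr}{\mathrm{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Diffusion limits and optimal design of locally-balanced Metropolis--Hastings algorithms for product and dependent targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vogrinc, Livingstone and Zanella showed that first-order locally-balanced Metropolis--Hastings algorithms, which include the Barker proposal, share an optimal acceptance rate of $57.4\%$ and an expected squared jump distance of order $n^{-1/3}$ on $n$-dimensional product targets. They conjectured a corresponding Langevin diffusion limit. We prove this conjecture under strictly weaker assumptions than theirs. We then remove the product structure. For log-densities that are sums of smooth functions of linear forms, with possibly dense interactions, we prove a conditional central limit theorem for the log-acceptance ratio, with an explicit variance. No mixing or convexity assumption is needed. When this variance converges to a positive constant, we obtain the $57.4\%$ rule and a diffusion approximation of the whole state vector. Finally, we show that Rademacher noise remains optimal for the Barker proposal on the log-concave targets of this class, and we compute the efficiency of these algorithms on correlated Gaussian targets.
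\end{abstract}

\section{Introduction}

The performance of a Metropolis--Hastings algorithm depends on the size and the shape of its proposals. Optimal scaling theory guides both choices by studying the limit in which the dimension $n$ grows. For the Metropolis-adjusted Langevin algorithm on smooth product targets, Roberts and Rosenthal \cite{RR} showed that the step size should be of order $n^{-1/6}$, that each coordinate then converges to a diffusion, and that this diffusion is fastest at acceptance rate $0.574$.

The Langevin algorithm belongs to the first-order locally-balanced class of \cite{LZ}, whose members are indexed by a balancing function $g$ and a noise distribution $\mu$. The main result of Vogrinc, Livingstone and Zanella \cite[Theorems 2 and 3]{VLZ} is a central limit theorem for the log-acceptance ratio throughout this class, together with the limit of the expected squared jump distance. The value $0.574$ turns out to be universal, and an explicit constant $\theta^2$ ranks the algorithms.

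Two questions were left open. The first is whether the limiting jump distance is the speed of a limiting diffusion. This is conjectured in \cite[Section 3.3]{VLZ}, where a conditional central limit theorem is identified as the missing step. The second is whether the product form of the target matters. Most locally-balanced proposals depend on a coordinate system, and a product target is aligned with those coordinates. Correlated targets were examined only by simulation in \cite[Section 5.3]{VLZ}.

To our knowledge, other work settles neither question. Dobson, Sanz-Serna and Zygalakis \cite{DSZ} obtain acceptance rates and jump distances for very general proposals, on targets made of independent blocks. The diffusion limit in \cite{LVZ} concerns locally-balanced jump processes in fixed dimension. Coordinate-free Barker algorithms are proposed and compared numerically in \cite{VLS}. For the Langevin proposal, diffusion limits are known for certain mean-field targets \cite{BPS} and for changes of measure from a Gaussian law on a Hilbert space \cite{PST}. For the random walk Metropolis, dependent targets are treated in \cite{BR,YRR} and weak smoothness in \cite{DLMR,ZBK}.

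We address both questions. In Section \ref{sec:product} we prove the conjecture. The assumptions are weaker than those of \cite{VLZ}: for the Barker proposal, the only integrability required is that the quantities in the formula for $\theta^2$ be finite. In Sections \ref{sec:dep} and \ref{sec:diff} we extend the central limit theorem, the jump distance formula and the diffusion limit to a class of dependent targets that is closed under rotations. In Section \ref{sec:design} we apply the resulting formula to algorithm design. Proofs of the results in Section \ref{sec:universal} are in the appendices.

Several ideas in the proofs are borrowed. Deducing the mean of the log-acceptance ratio from a symmetry is due to \cite{BPRSS,VK}. Expanding that ratio to sixth order follows \cite{RR}, and comparing the chain with a diffusion through a drift and martingale decomposition follows \cite{MPS,PST}. The main new steps are a maximal function bound for product targets and, for dependent targets, estimates that use only operator norms and an identification of the conditional mean that needs no law of large numbers.

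\section{Locally-balanced proposals}

\subsection{General framework}

Let $\pi_n=e^U$ be a probability density on $\R^n$. Write $u=\nabla U$, $H=\nabla^2U$ and $U_{ijl}=\partial_i\partial_j\partial_lU$. Let $g:(0,\infty)\to(0,\infty)$ be measurable with $g(t)=tg(1/t)$ and $g(1)=1$, and put $b(t)=\log g(e^t)$. Let $\mu$ be a symmetric distribution on $\R$ with moments $\mu_p$ and $\mu_2=1$. We assume throughout that $Z(s)=\int g(e^{sz})\mu(dz)$ is finite for all $s$, and set
\[
\nu_s(dz)=Z(s)^{-1}g(e^{sz})\mu(dz).
\]
From the state $x$, the algorithm with step size $\sigma$ draws independent $W_i\sim\nu_{\sigma u_i(x)}$ and proposes $Y=x+\sigma W$. The Langevin proposal has $g(t)=\sqrt t$ and Gaussian $\mu$. The Barker proposal has $g(t)=2t/(1+t)$.

\subsection{The log-acceptance ratio}

The function $\psi(s,w)=b(sw)-sw/2-\log Z(s)$ is even in each argument. The proposal $y=x+\sigma w$ is accepted with probability $\alpha=1\wedge e^\rho$, where
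\begin{equation}\label{eq:rho}
\rho=\rho_\sigma(x,w)=U(y)-U(x)-\frac\sigma2w\cdot\{u(x)+u(y)\}
+\sum_i\{\psi(\sigma u_i(y),w_i)-\psi(\sigma u_i(x),w_i)\}.
\end{equation}
We take $X\sim\pi_n$, and write $\E_x$ for expectation given $X=x$. The involution $(x,w)\mapsto(x+\sigma w,-w)$ preserves $dx\,\mu^{\otimes n}(dw)$ and multiplies the density of $(X,W)$ by $e^\rho$. Hence, for $f\ge0$,
\begin{equation}\label{eq:sym}
\rho_\sigma(x+\sigma w,-w)=-\rho_\sigma(x,w),\qquad
\E[f(W,\rho)e^\rho]=\E[f(-W,-\rho)].
\end{equation}

When $g$ is twice differentiable at $1$ we have $b'(0)=1/2$. Put
\[
\kappa=b''(0)=g''(1)+\tfrac14,\qquad q(w)=\kappa w^2-\kappa-\tfrac14 .
\]
Thus $\kappa=0$ for the Langevin proposal and $\kappa=-1/4$ for the Barker proposal. The leading term of \eqref{eq:rho} as $\sigma\to0$ will be seen to be $\sigma^3T$, and we define
\begin{equation}\label{eq:T}
T(x,w)=-\frac1{12}\sum_{i,j,l}U_{ijl}w_iw_jw_l+\sum_iq(w_i)u_i(Hw)_i,\qquad
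\theta_n(x)=\Big\{\frac1n\int T^2\,d\mu^{\otimes n}\Big\}^{1/2}.
\end{equation}

For step sizes $\sigma_n$, let $X(0),X(1),\dots$ be the Metropolis--Hastings chain started from $\pi_n$, and let $\bar X(t)=X(\lfloor n^{1/3}t\rfloor)$. The expected squared jump distance per coordinate is $\mathcal E_n=n^{-1}\E|X(1)-X(0)|^2$. Below, $\cN$ is an independent standard normal variable with distribution function $\Phi$, and
\[
h_\theta(\ell)=2\ell^2\Phi(-\ell^3\theta/2).
\]
For $\theta>0$ this function has a unique maximiser, at which $2\Phi(-\ell^3\theta/2)\approx0.574$ and $h_\theta\approx0.652\,\theta^{-2/3}$ \cite{RR,VLZ}.

\section{Universality of the optimal acceptance rate and of the diffusion limit}
\label{sec:universal}

\subsection{Product targets}\label{sec:product}

Let $\pi_n=\pi^{\otimes n}$, where $\pi=e^\phi$ is a density on $\R$.

\begin{ass}\label{ass:prod}
The following hold.
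\begin{enumerate}[(i)]
\item $\phi\in\mathcal C^2(\R)$, $\phi''$ is locally absolutely continuous, and $A_\phi=\E_\pi[(\phi''')^2]$ and $B_\phi=\E_\pi[(\phi'\phi'')^2]$ are finite.
\item $g$ is $\mathcal C^2$ in a neighbourhood of $1$.
\item For some $s_0>0$, $\tau(R)=\sup_{|s|\le s_0}\int_{|z|>R}z^6\nu_s(dz)\to0$ as $R\to\infty$. Also $\int z^2\nu_s(dz)\le C(1+|s|^\beta)$ for all $s$, for some $C$ and some $\beta\ge0$ with $\E_\pi|\phi'|^\beta<\infty$.
\end{enumerate}
\end{ass}

Assumption 1 of \cite{VLZ} implies these conditions. It includes $\phi,b\in\mathcal C^3$, moments of order above two for $\phi'''$, $\phi'\phi''$ and $(\phi')^3$ with the weight $1+|\phi'|^\beta$, and $\int|z|^\xi\nu_s(dz)\le C(1+|s|^\beta)$ for some $\xi>6$. It also imposes H\"older conditions and global bounds on the derivatives of $b$, which we do not need. For example, $\pi(x)\propto e^{-|x|^3}$ is covered here but not there. For the Barker proposal, (ii) and (iii) reduce to $\mu_6<\infty$. For the Langevin proposal they hold whenever (i) does, by Lemma \ref{lem:max}.

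Let $\theta^2=\E_\pi[\theta_1(X)^2]$, the mean square of $-\phi'''(x)w^3/12+\phi'(x)\phi''(x)wq(w)$ under $\pi\otimes\mu$. This is the constant of \cite[Theorem 2]{VLZ}.

\begin{theorem}\label{thm:prod}
Let Assumption \ref{ass:prod} hold and let $n^{1/6}\sigma_n\to\ell\in(0,\infty)$. Put $h=h_\theta(\ell)$.
\begin{enumerate}[(a)]
\item For every bounded Lipschitz $f$, $\E_X[f(\rho)]\to\E f(-\ell^6\theta^2/2+\ell^3\theta\cN)$ in $L^1$.
\item $n^{1/3}\mathcal E_n\to h$.
\item For every fixed $d$, $(\bar X_1,\dots,\bar X_d)$ converges weakly in the Skorokhod topology to $d$ independent copies of
\[
dV=\tfrac h2\phi'(V)\,dt+\sqrt h\,dB,\qquad V(0)\sim\pi .
\]
\end{enumerate}
If instead $n^{1/6}\sigma_n\to0$, or if $\theta>0$, $\sigma_n\to0$ and $n^{1/6}\sigma_n\to\infty$, then $n^{1/3}\mathcal E_n\to0$.
\end{theorem}

Part (c) is the conjecture of \cite{VLZ}. The other statements give their central limit theorem, now conditionally on the state, and their Theorem 3, under the weaker assumption.

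\subsection{The asymptotic acceptance rate for dependent targets}\label{sec:dep}

We write $\|\cdot\|$ for the operator norm.

\begin{ass}\label{ass:dep}
There is a constant $L$, independent of $n$, such that the following hold.
\begin{enumerate}[(i)]
\item $U(x)=\sum_{k=1}^m\phi_k(a_k\cdot x)$, where $m\le Ln$, the matrix $A$ with rows $a_k$ has $\|A\|\le L$, and $\phi_k\in\mathcal C^7(\R)$ with $|\phi_k^{(p)}|\le L$ for $2\le p\le7$. Here $m$, $A$ and the $\phi_k$ may depend on $n$.
\item $b\in\mathcal C^6(\R)$ has bounded derivatives of orders $1$ to $6$. Either $\mu$ is sub-Gaussian, or $\mu$ has all moments finite and $g$ is bounded and non-decreasing.
\end{enumerate}
\end{ass}

Part (i) holds for every Gaussian target with precision matrix of bounded norm. It holds for logistic regression with a standard Gaussian prior, $O(n)$ observations and a design matrix of bounded norm. It also covers rotated products, and lattice and mean-field models with quadratic interactions of bounded norm, when the one-dimensional potentials obey the derivative bounds. The matrix $A$ may be dense and the target may be multimodal. Part (ii) covers the Langevin, Barker and three point proposals used in \cite{VLZ}.

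To evaluate $\theta_n$, put $p_2(w)=w^2-1$ and $p_3(w)=w^3-\mu_4w$. Rearranging \eqref{eq:T} gives
\begin{equation}\label{eq:dec}
T=\sum_jF_jw_j+\sum_jG_jp_3(w_j)+\sum_{i,j}D_{ij}p_2(w_i)w_j+\sum_{i,j,l}S_{ijl}w_iw_jw_l .
\end{equation}
Here $D$ and $S$ vanish when an index is repeated, and otherwise
\begin{gather*}
F_j=-\frac14\sum_i(U_{iij}+u_iH_{ij})+\frac{3-\mu_4}{12}U_{jjj}+\kappa(\mu_4-1)u_jH_{jj},\\
G_j=\kappa u_jH_{jj}-\frac{U_{jjj}}{12},\qquad
D_{ij}=\kappa u_iH_{ij}-\frac{U_{iij}}4,\qquad S_{ijl}=-\frac{U_{ijl}}{12}.
\end{gather*}
Since $1,w,p_2,p_3$ are orthogonal under $\mu$,
\begin{equation}\label{eq:theta}
n\theta_n(x)^2=|F|^2+(\mu_6-\mu_4^2)|G|^2+(\mu_4-1)\sum_{i\ne j}D_{ij}^2+\frac14\sum_{i<j<l}U_{ijl}^2 .
\end{equation}

\begin{theorem}\label{thm:clt}
Let Assumption \ref{ass:dep} hold and let $n^{1/6}\sigma_n\to\ell\in(0,\infty)$. Then $\E[\theta_n(X)^2]$ is bounded, and for every bounded Lipschitz $f$,
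\begin{equation}\label{eq:clt}
\E\Big|\,\E_X[f(\rho)]-\E_X\Big[f\Big(-\tfrac12\ell^6\theta_n(X)^2+\ell^3\theta_n(X)\cN\Big)\Big]\Big|\to0 .
\end{equation}
Moreover $n^{1/3}\mathcal E_n-\E[h_{\theta_n(X)}(\ell)]\to0$.
\end{theorem}

In particular $\mathcal E_n$ is of exact order $n^{-1/3}$, whatever the position of the target relative to the coordinate axes. As for product targets, the algorithm enters only through $g''(1)$, $\mu_4$ and $\mu_6$.

\begin{example}
For the Langevin proposal, \eqref{eq:theta} takes the rotation invariant form
\[
n\theta_n^2=\frac1{16}|Hu+\nabla\operatorname{tr}H|^2+\frac1{24}\sum_{i,j,l}U_{ijl}^2 .
\]
On a product target this gives $\E[\theta_n^2]=5A_\phi/48+\E_\pi[\phi'\phi''\phi''']/8+B_\phi/16$, as in \cite{VLZ}.
\end{example}

\subsection{Optimal acceptance rates and the diffusion limit}\label{sec:diff}

\begin{theorem}\label{thm:diff}
In the setting of Theorem \ref{thm:clt}, suppose that $\theta_n(X)$ converges in probability to a constant $\theta$, and put $h=h_\theta(\ell)$. Then $\E[\alpha]\to2\Phi(-\ell^3\theta/2)$ and $n^{1/3}\mathcal E_n\to h$. Furthermore, for every $t_*<\infty$ the chain can be coupled with the $n$-dimensional diffusion
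\begin{equation}\label{eq:sde}
dV=\tfrac h2\nabla U(V)\,dt+\sqrt h\,dB,\qquad V(0)=X(0),
\end{equation}
in such a way that
\[
\frac1n\sum_{i=1}^n\E\Big[\sup_{t\le t_*}|\bar X_i(t)-V_i(t)|^2\Big]\to0 .
\]
If $\theta>0$, the speed $h$ is maximised over $\ell$ at the limiting acceptance rate $0.574$, to three decimal places.
\end{theorem}

The extra hypothesis follows from very weak mixing. Recall that $\pi_n$ has Poincar\'e constant $c_n$ if $\Var f(X)\le c_n\E|\nabla f(X)|^2$ for all locally Lipschitz $f$.

\begin{proposition}\label{prop:conc}
Let Assumption \ref{ass:dep} hold. If $\pi_n$ is Gaussian, or has Poincar\'e constant $o(n/\log^2n)$, then $\Var\theta_n(X)\to0$. Theorem \ref{thm:diff} then applies along every subsequence on which the bounded sequence $\E[\theta_n(X)^2]$ converges, and $\theta^2$ is its limit.
\end{proposition}

Uniformly strongly log-concave targets have bounded Poincar\'e constant, so the logistic regression example is included.

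\section{Optimal choices for dependent targets}\label{sec:design}

In the setting of Proposition \ref{prop:conc}, the most efficient algorithm is the one with the smallest $\E[\theta_n^2]$.

\subsection{Optimal choice of noise in the Barker algorithm}

For product targets, Rademacher noise is optimal for the Barker proposal \cite[Proposition 3]{VLZ}, because $\theta^2$ is proportional to $\mu_6$. Dependence adds a term in $\mu_4$, whose sign has to be determined.

\begin{proposition}\label{prop:rad}
Let Assumption \ref{ass:dep} hold with $g(t)=2t/(1+t)$, and suppose that $H_{jj}\le0$ everywhere for all $j$. Then, for every $n$, $\E[\theta_n^2]$ is non-decreasing in both $\mu_4$ and $\mu_6$. It is therefore minimised by Rademacher noise.
\end{proposition}

\begin{proof}
Here $q(w)=-w^2/4$, so $T=\sum_jG_jw_j^3+\sum D_{ij}w_i^2w_j+\sum S_{ijl}w_iw_jw_l$, with coefficients that do not depend on $\mu$. Thus
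\[
n\theta_n^2=\mu_6|G|^2+\mu_4\sum_{i\ne j}(D_{ji}^2+2G_jD_{ij})+\text{terms free of }\mu .
\]
Fix $i\neq j$, put $f=H_{ij}$, and let a prime denote $\partial_j$. Then $D_{ji}=-(f'+u_jf)/4$, $D_{ij}=-(\partial_if+u_if)/4$ and $\partial_iG_j=-(f'+3u_jf)'/12$. Integration by parts is justified after Lemma \ref{lem:exp}. Applying it in $x_i$ and then in $x_j$ gives
\[
\E[G_jD_{ij}]=\tfrac14\E[f\,\partial_iG_j]=\tfrac1{48}\E[(f'+u_jf)(f'+3u_jf)].
\]
Similarly $2\E[u_jff']=-\E[(H_{jj}+u_j^2)f^2]$. Therefore
\[
\E[D_{ji}^2+2G_jD_{ij}]=\tfrac5{48}\E[(f'+u_jf)^2]+\tfrac1{24}\E[f^2(u_j^2-H_{jj})]\ge0 .
\]
Finally $\mu_4,\mu_6\ge1$, with equality for Rademacher noise.
\end{proof}

\subsection{Correlated Gaussian targets}

For a Gaussian target with precision matrix $\Lambda$, put
\[
\lambda_0=\frac1n\operatorname{tr}\Lambda^3,\qquad
\lambda_1=\frac1n\sum_i\Lambda_{ii}^3,\qquad
\lambda_2=\frac1n\sum_{i\ne j}\Lambda_{ii}\Lambda_{ij}^2 .
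\]

\begin{proposition}\label{prop:gauss}
For such a target,
\begin{equation}\label{eq:gauss}
16\,\E[\theta_n^2]=\lambda_0-8\kappa(\mu_4-1)(\lambda_1+\lambda_2)
+16\kappa^2\{(\mu_6-2\mu_4+1)\lambda_1+(\mu_4-1)\lambda_2\}.
\end{equation}
This equals $\lambda_0$ for the Langevin proposal. For the Barker proposal it equals $\lambda_0+(\mu_6-1)\lambda_1+3(\mu_4-1)\lambda_2$, which lies between $\lambda_0$ and $\mu_6\lambda_0$.
\end{proposition}

\begin{proof}
We have $H=-\Lambda$, $u\sim N(0,\Lambda)$ and $F_j=(\Lambda u)_j/4-\kappa(\mu_4-1)\Lambda_{jj}u_j$. Taking expectations in \eqref{eq:theta} gives \eqref{eq:gauss}. By Cauchy--Schwarz, $(\Lambda^3)_{ii}\Lambda_{ii}\ge\{(\Lambda^2)_{ii}\}^2$, so $\lambda_0\ge\lambda_1+2\lambda_2$. Together with $\mu_6-1\ge\mu_4^2-1\ge2(\mu_4-1)$, this gives the upper bound.
\end{proof}

On Gaussian targets with $\|\Lambda\|$ bounded, the Barker proposal with Rademacher noise is thus asymptotically exactly as efficient as the Langevin proposal, in every orthonormal coordinate system. With other noise it loses at most the factor $\mu_6^{1/3}$ that it loses on a product.

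The super-efficiency found in \cite{VLZ} for independent Gaussian coordinates, where a three point proposal has $\theta=0$, is lost when $\lambda_2$ is bounded away from zero. Indeed \eqref{eq:theta} gives $\E[\theta_n^2]\ge\kappa^2(\mu_4-1)\lambda_2$, and if $\kappa(\mu_4-1)=0$ then $\E[\theta_n^2]=\lambda_0/16\ge\lambda_2/8$.

\begin{example}
In \cite[Section 5.3]{VLZ}, the Barker proposal with Gaussian noise is reported to be about $2$ to $2.5$ times less efficient than the Langevin proposal on two correlated targets. For constant correlation $0.99$ we have $\lambda_2\to0$ and $\lambda_0/\lambda_1\to1$, so the limiting factor is $15^{1/3}\approx2.47$. For covariances $\varrho^{|i-j|}$ we have $\lambda_0=\lambda_1+3\lambda_2$ and $\lambda_2/\lambda_1\to2\varrho^2/(1+\varrho^2)^2$. At $\varrho=0.99$ the factor is approximately $7.8^{1/3}\approx1.98$.
\end{example}

\section{Discussion}

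Proposition \ref{prop:rad} extends the case for nearly Rademacher noise, such as the bi-modal noise recommended in \cite{VLZ}, to dependent log-concave targets. Exactly Rademacher noise gives a reducible chain. This does not affect our theorems, all of which assume a stationary start.

The results for dependent targets have limitations that Theorem \ref{thm:prod} does not. They require bounded higher derivatives, and they compare only step sizes of order $n^{-1/6}$. When $\theta_n(X)$ does not concentrate, Theorem \ref{thm:clt} still gives the jump distance as a mixture, but we claim neither a diffusion limit nor optimality of $0.574$.

\appendix

\section{Proofs for Section \ref{sec:product}}

Assumption \ref{ass:prod} is in force. Constants $c,C$ do not depend on $n$, $\sigma$ or $x$.

\begin{lemma}\label{lem:max}
We have $\E_\pi[(\phi')^6]\le25B_\phi$. Define $r=r(x)>0$ by $r\max_{|y-x|\le r}|\phi'(y)|=1$. There is $K\in L^2(\pi)$ such that $r^{-3}\le K$ and
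\[
\frac1\delta\int_{x-\delta}^{x+\delta}\big(|\phi'\phi''|+|\phi'''|\big)\le K(x)\qquad\text{for }0<\delta\le r(x).
\]
\end{lemma}

\begin{proof}
As $\pi$ is integrable, there are points $x_\pm\to\pm\infty$ with $\phi'(x_-)\ge0\ge\phi'(x_+)$. Integrating $\{(\phi')^5\pi\}'$ over $[x_-,x_+]$ shows that, on this interval,
\[
\int(\phi')^6\pi\le5\int(\phi')^4|\phi''|\pi\le5B_\phi^{1/2}\Big\{\int(\phi')^6\pi\Big\}^{1/2}.
\]
This proves the first claim.

Put $f=|\phi'\phi''|+|\phi'''|$ and let $\mathcal M$ be the centred Hardy--Littlewood maximal operator. On $[x-r,x+r]$ we have $\pi\ge\pi(x)/e$. The averages in the statement are therefore at most
\[
K_0(x)=2\{e/\pi(x)\}^{1/2}\mathcal M(f\sqrt\pi)(x).
\]
Since $\mathcal M$ is bounded on $L^2(dx)$, we have $K_0\in L^2(\pi)$. Integrating $\{(\phi')^2\}'$ gives $r^{-2}\le\phi'(x)^2+2rK_0(x)$. Hence $r^{-2}\le2\phi'(x)^2$ or $r^{-3}\le4K_0(x)$, and we may take $K=3|\phi'|^3+4K_0$.
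\end{proof}

\begin{lemma}\label{lem:one}
Let $n=1$. For sufficiently small $\epsilon>0$, put $\Omega=\{\sigma(1+|W|)\le\epsilon r(X)\}$ and $\tilde\rho=\rho1_\Omega$. As $\sigma\to0$:
\begin{enumerate}[(i)]
\item $\PP(\Omega^c)=o(\sigma^6)$, and $\E[\tilde\rho^2;|\tilde\rho|>\delta]=o(\sigma^6)$ for every $\delta>0$;
\item $\sigma^{-3}\E_x[\tilde\rho]\to0$ in $L^2(\pi)$, and $\sigma^{-6}\E_x[\tilde\rho^2]\to\theta_1(x)^2$ in $L^1(\pi)$;
\item $\E[\tilde\rho]=-\sigma^6\theta^2/2+o(\sigma^6)$.
\end{enumerate}
Moreover, as $s\to0$, $\nu_s\to\mu$ in total variation and $\int z\,\nu_s(dz)=s/2+o(s)$.
\end{lemma}

\begin{proof}
Take a smooth even $\chi:\R\to[0,1]$ that equals one near zero and has compact support in an interval on which $b$ is $\mathcal C^2$. Then $Z_0(s)=\int(\chi e^b)(sz)\mu(dz)$ is even and $\mathcal C^2$, with $Z_0(0)=1$ and $Z_0''(0)=\kappa+1/4$. Assumption \ref{ass:prod}(iii) gives
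\[
1-Z_0(s)/Z(s)=\int\{1-\chi(sz)\}\nu_s(dz)=O(s^6),
\]
so $\log Z=\log Z_0+O(s^6)$. In the same way,
\[
\int z\,\nu_s(dz)=Z(s)^{-1}\int z(\chi e^b)(sz)\mu(dz)+O(|s|^5)=s/2+o(s).
\]
Scheff\'e's lemma gives $\nu_s\to\mu$.

Define $\psi_0$ as $\psi$ with $Z_0$ in place of $Z$. For small $\epsilon<\min(1,s_0)$ we have $|\partial_s\psi_0|\le C|s|(1+w^2)$ whenever $|s|(1+|w|)\le\epsilon$. Also $\partial_s\psi_0=s\{q(w)+o(1)\}$ as $s\to0$, uniformly for bounded $w$. Put $x_t=x+t\sigma w$. On $\Omega$ we have $\sigma|\phi'(x_t)|(1+|w|)\le\epsilon$ for $t\in[0,1]$, and so
\[
\rho=-\frac{\sigma^3w^3}2\int_0^1t(1-t)\phi'''(x_t)\,dt
+\sigma^2w\int_0^1\partial_s\psi_0(\sigma\phi'(x_t),w)\phi''(x_t)\,dt+O\{(\sigma/r)^6\}.
\]
Lemma \ref{lem:max} now gives
\begin{equation}\label{eq:dom}
|\tilde\rho|\le C\sigma^3(1+|w|)^3K(x).
\end{equation}
At each Lebesgue point $x$ of $\phi'''$, the same formula shows that $\sigma^{-3}\tilde\rho\to T(x,w)$ uniformly for bounded $w$.

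If $\Omega$ can occur at $x$, then $|\sigma\phi'(x)|\le s_0$, so \eqref{eq:dom} and Assumption \ref{ass:prod}(iii) make $\sigma^{-6}\tilde\rho^2$ uniformly integrable under $\E_x$. For almost every $x$ it follows that
\[
\sigma^{-3}\E_x[\tilde\rho]\to\int T\,d\mu=0,\qquad
\sigma^{-6}\E_x[\tilde\rho^2]\to\theta_1(x)^2,\qquad
\sigma^{-6}\E_x[\tilde\rho^2;|\tilde\rho|>\delta]\to0 .
\]
These functions are dominated by $CK$, $CK^2$ and $CK^2$. Next put $R=\epsilon r(x)/(2\sigma)$. Then $\PP_x(\Omega^c)$ is at most $R^{-6}\tau(R)$ if $R\ge1$, and at most $R^{-6}$ otherwise. So $\sigma^{-6}\PP_x(\Omega^c)$ tends to zero and is dominated by $CK^2$. Dominated convergence proves (i) and (ii).

By \eqref{eq:sym}, $\E[e^\rho-1;|\rho|\le1]=0$. Replacing $\rho$ by $\tilde\rho$ costs $o(\sigma^6)$. Expanding the exponential on $\{|\tilde\rho|\le\delta\}$ and using (i) elsewhere gives $|\E[\tilde\rho+\tilde\rho^2/2]|\le\delta\E[\tilde\rho^2]+o(\sigma^6)$ for every $\delta\in(0,1)$. This proves (iii).
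\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prod}]
Write $\sigma=\sigma_n$ and $\rho=\sum_i\rho_i$, a sum of independent copies of the variable in Lemma \ref{lem:one}.

(a) By that lemma, $\rho=\sum_i\tilde\rho_i$ with probability tending to one, and $\sum_i(\E_X\tilde\rho_i)^2\to0$ in $L^1$. The sum $\sum_i\E_X\tilde\rho_i$ has variance $o(1)$ and mean tending to $-\ell^6\theta^2/2$. The sum $\sum_i\E_X\tilde\rho_i^2$ differs from $\sigma^6\sum_i\theta_1(X_i)^2$ by $o(1)$ in $L^1$, so it tends to $\ell^6\theta^2$ in probability. The conditional Lindeberg sums tend to zero in $L^1$. Every subsequence has a further subsequence along which all these limits are almost sure, and there the Lindeberg--Feller theorem applies conditionally on $X$. This proves (a).

(b) For fixed $d$ put $\alpha'=1\wedge\exp(\sum_{i>d}\rho_i)$. By Lemma \ref{lem:one},
\begin{equation}\label{eq:loo}
\E|\alpha-\alpha'|\le d\{\PP(\Omega^c)+\E|\tilde\rho_1|\}=O(\sigma^3).
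\end{equation}
Since $\E[1\wedge e^{-v^2/2+v\cN}]=2\Phi(-v/2)$ for $v\ge0$, part (a) gives $\E_X\alpha'\to2\Phi(-\ell^3\theta/2)$ in $L^1$. Assumption \ref{ass:prod}(iii) and dominated convergence give $\E W_1^2\to1$. As $W_1$ converges in law to $\mu$, the variables $W_1^2$ are uniformly integrable. Taking $d=1$ gives $\mathcal E_n=\sigma^2\{\E[W_1^2]\E[\alpha']+o(1)\}$, which proves (b).

(c) Let $P_n$ be the transition operator of the chain. For $f\in\mathcal C_c^\infty(\R^d)$ put $\mathcal Lf=\frac12\sum_{i\le d}\{\partial_i^2f+\phi'(x_i)\partial_if\}$. The set where $\sigma|\phi'(x_i)|>s_0$ for some $i\le d$ has probability $O(\sigma^6)$, by Lemma \ref{lem:max}. Off this set, Taylor's formula and Lemma \ref{lem:one} show that $\sigma^{-2}\E_x[f(Y)-f(x)]$ is bounded by $C(1+\sum_{i\le d}|\phi'(x_i)|)$ and converges pointwise to $\mathcal Lf$. It therefore converges in $L^1$.

By \eqref{eq:loo}, replacing $\alpha$ by $\alpha'$ changes $n^{1/3}\E_x[\{f(Y)-f(x)\}\alpha]$ by $O(\sigma)$ in $L^1$. Given $x$, the variables $\alpha'$ and $f(Y)$ are independent. Hence
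\begin{equation}\label{eq:gen}
\|n^{1/3}(P_nf-f)-h\mathcal Lf\|_{L^1(\pi_n)}\to0 .
\end{equation}
By stationarity, $f(\bar X(t))-\int_0^th\mathcal Lf(\bar X(s))\,ds$ then differs from a martingale by a process whose supremum on bounded intervals tends to zero in $L^1$.

Take a rescaled bump function $f$ that equals one on the ball of radius $R\ge1$ and zero outside the ball of radius $2R$. Optional stopping and \eqref{eq:gen} bound the probability of leaving the larger ball by time $t$ by $\pi^{\otimes d}(|x|>R)+Ct/R+o(1)$. This gives compact containment. Since every $\mathcal Lf$ is bounded, tightness follows from \cite[Chapter 3, Theorems 9.1 and 9.4]{EK}. Limit points have continuous paths, because uniform integrability of $W_1^2$ gives $n^{1/3}\PP(\sigma|W_1|>\delta)\to0$. They solve the martingale problem for $h\mathcal L$ with initial law $\pi^{\otimes d}$. The solution is unique because $\phi'$ is locally Lipschitz, which proves (c).

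Finally, the case $n^{1/6}\sigma\to0$ follows from $\mathcal E_n\le\sigma^2\E W_1^2$. If $\theta>0$ and $\sigma\to0$, then \eqref{eq:sym} and Lemma \ref{lem:one} give
\[
1-\E e^{\rho_1/2}=\tfrac12\E(1-e^{\rho_1/2})^2\ge c\sigma^6
\]
for small $\sigma$. Also $\E[W_1^2e^{\rho_1/2}]\le\E W_1^2$, by Cauchy--Schwarz and \eqref{eq:sym}. Since $\alpha\le e^{\rho/2}$, we obtain $n^{1/3}\mathcal E_n\le C(n\sigma^6)^{1/3}e^{-cn\sigma^6}$. This tends to zero when $n\sigma^6\to\infty$.
\end{proof}

\section{Proofs for Sections \ref{sec:dep} and \ref{sec:diff}}

Assumption \ref{ass:dep} is in force. Constants may depend on $L,g,\mu,\ell$, but not on $n$, $\sigma$ or $x$. We write $\|\cdot\|_\Fr$ for the Frobenius norm, $\circ$ for the entrywise product and $A^{\circ p}$ for entrywise powers. We use repeatedly that $\|M\circ M'\|\le\|M\|\|M'\|$, which holds because $M\circ M'$ is a submatrix of $M\otimes M'$. The symbol $\phi^{(p)}$ denotes the vector $(\phi_k^{(p)}(a_k\cdot x))_k$. The matrix $S[v]$ has entries $\sum_iv_iS_{ijl}$, and $S[v,v',v'']=v'^\top S[v]v''$.

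\subsection{A priori bounds}

For all $s$ and $p\ge1$,
\begin{equation}\label{eq:mom}
\int|z|^p\nu_s(dz)\le C_p(1+|s|)^p,\qquad\int z\,\nu_s(dz)=s/2+O(|s|^3).
\end{equation}
Indeed, if $g$ is bounded and non-decreasing, then $Z\ge1/2$ and $d\nu_s/d\mu$ is bounded. If $\mu$ is sub-Gaussian, then $|b(t)|\le C|t|$, Jensen's inequality and Cauchy--Schwarz give $\nu_s(|z|>R)\le Ce^{Cs^2-cR^2}$. In both cases differentiation under the integral shows that $\log Z$ and the moments of $\nu_s$ are $\mathcal C^6$ in $s$. The mean is odd in $s$ with derivative $1/2$ at zero, which gives the second estimate.

\begin{lemma}\label{lem:det}
Put $\Gamma=1+|u|_\infty+|Au|_\infty$. For all $x,v\in\R^n$:
\begin{enumerate}[(i)]
\item $\|H\|\le C$, $\|D\|\le C\Gamma$, $\|\partial_vH\|_\Fr+\|S[v]\|_\Fr\le C|v|$ and $\|S[v]\|\le C(|v|_\infty+|Av|_\infty)$;
\item $|F|^2+|G|^2+\|D\|_\Fr^2+\|S\|_\Fr^2\le C(n+|u|^2)$;
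\item $|\partial_vF|+|\partial_vG|+\|\partial_vD\|_\Fr+\|\partial_vS\|_\Fr\le C\Gamma|v|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
H=A^\top\diag(\phi'')A,\quad\partial_vH=A^\top\diag(\phi'''\circ Av)A,\quad
Q:=(U_{iij})_{ij}=(A^{\circ2})^\top\diag(\phi''')A .
\]
The matrices $D$ and $-12S[v]$ are the off-diagonal parts of $\kappa\diag(u)H-Q/4$ and of $\partial_vH-\diag(v)Q-Q^\top\diag(v)$. This gives (i).

For (ii) and (iii), note that $F,G,D,S$ are built from entries of the four objects $\nabla^3U$, $\diag(u)H$, $Hu$ and $\nabla\operatorname{tr}H$. A tensor $\sum_kc_ka_k^{\otimes3}$ has squared norm $c^\top(AA^\top)^{\circ3}c\le C|c|^2$. This bounds $\nabla^3U$, where $c=\phi'''$, and $\partial_v\nabla^3U$, where $c=\phi^{(4)}\circ Av$. The other three objects are bounded using
\begin{gather*}
\partial_v\{\diag(u)H\}=\diag(Hv)H+\diag(u)\partial_vH,\\
\partial_v(Hu)=H^2v+A^\top\diag(\phi'''\circ Au)Av,\qquad
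\nabla\operatorname{tr}H=A^\top(\phi_k'''|a_k|^2)_k.\qedhere
\end{gather*}
\end{proof}

For a vector field $v$ put $\delta(v)=\operatorname{div}v+u\cdot v$.

\begin{lemma}\label{lem:exp}
If $v$ is $\mathcal C^1$ with $|v|+\|\nabla v\|_\Fr\le C_0$ everywhere, then $\E e^{c|\delta(v)|}\le C$, where $c,C>0$ depend only on $C_0$ and $L$.
\end{lemma}

\begin{proof}
For $t=\pm1/(2C_0)$, the map $x\mapsto x+tv(x)$ is a diffeomorphism. We have $U(x+tv)\ge U(x)+tu\cdot v-C$. Since $|\operatorname{tr}M^p|\le\|M\|_\Fr^p$ for $p\ge2$, we also have $\log\det(I+t\nabla v)\ge t\operatorname{div}v-C$. Changing variables in $\int e^U=1$ gives $\E e^{t\delta(v)-C}\le1$.
\end{proof}

Apply this to the fields $e_i$, $a_k$ and $He_j$, where $e_i$ are the coordinate vectors. All moments of each $u_i$ are then bounded, and $\E\Gamma^p\le C_p\log^pn$. The set
\[
\cG=\{x:\ |u_i|,\ |a_k\cdot u|,\ |\delta(He_j)|\le\log^2n\text{ for all }i,j,k\}
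\]
satisfies $\pi_n(\cG^c)=O(n^{-p})$ for every $p$. Integration by parts against $\pi_n$ is valid for functions that, with their gradients, are bounded by polynomials in $|u|$. Using it twice, together with Lemma \ref{lem:det}, gives
\begin{equation}\label{eq:div}
\E[\delta(F)^2]=\E[\operatorname{tr}\{(\nabla F)^2\}-F^\top HF]\le Cn\log^2n .
\end{equation}
Lemma \ref{lem:det}(ii) also shows that $\E[\theta_n^2]$ is bounded.

\begin{proof}[Proof of Proposition \ref{prop:conc}]
By \eqref{eq:theta}, $\sqrt n\theta_n$ is a Euclidean seminorm of $(F,G,D,S)$. Lemma \ref{lem:det}(iii) therefore gives $|\nabla\theta_n|\le C\Gamma/\sqrt n$ almost everywhere, so $\Var\theta_n\le Cc_nn^{-1}\log^2n$. In the Gaussian case, $\theta_n$ is a $Cn^{-1/2}$-Lipschitz function of $u\sim N(0,-H)$, and the Gaussian Poincar\'e inequality gives $\Var\theta_n\le C/n$.
\end{proof}

\subsection{Expansion of the log-acceptance ratio}

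In this subsection $x\in\cG$ and $0<\sigma\le(\ell+1)n^{-1/6}$, so that $\sigma^3\sqrt n\le C$. For deterministic $\eta$, write $R\prec\eta$ or $R=O_\prec(\eta)$ if, for all $p\ge1$ and $\epsilon>0$,
\[
(\E_x|R|^p)^{1/p}\le C_{p,\epsilon}n^\epsilon\eta
\]
uniformly in $x$, $\sigma$ and any indices. Such bounds can be added, multiplied, and maximised over polynomially many indices. By the definition of $\cG$, the quantities $W_i$, $\Gamma$, $F_j$, $G_j$ and $\theta_n$ are all $O_\prec(1)$.

We use the moment form of the Efron--Stein inequality \cite{BBLM}. If $R$ is a function of independent variables and $R^{(j)}$ is obtained by resampling the $j$th, then for $p\ge2$
\[
\|R-\E R\|_{L^p}\le C_p\Big\|\Big\{\sum_j(R-R^{(j)})^2\Big\}^{1/2}\Big\|_{L^p}.
\]
For a polynomial $R(W)$ of bounded degree, Taylor's formula in each variable turns this into
\begin{equation}\label{eq:ES}
\big|(\partial_{w_j}^rR)_{j\le n}\big|\prec\eta\ \text{ for all }r\ge1\quad\Longrightarrow\quad R-\E_xR\prec\eta .
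\end{equation}
In particular, in independent centred variables with bounded moments, a linear form with coefficients $v$ is $O_\prec(|v|)$. It follows in turn that a quadratic form with matrix $M$ is within $O_\prec(\|M\|_\Fr)$ of its mean.

Put $\omega=AW$ and $\Delta=u(Y)-u(x)$. In this subsection and the next, a bar on a function of $W$ denotes its mean under $\E_x$, and a tilde denotes its centred version. By \eqref{eq:mom},
\begin{equation}\label{eq:means}
\bar W=\sigma u/2+\zeta,\qquad\bar\omega=\sigma Au/2+A\zeta,\qquad|\zeta|+|A\zeta|\prec\sigma^3\sqrt n\le C .
\end{equation}
Hence $\omega_k\prec1$ and $|\bar\omega|\prec\sigma\sqrt n$.

\begin{lemma}\label{lem:Delta}
We have $\Delta_j\prec1$, and $\sum_j|\Delta_j|^p\prec\sigma^pn$ for $p=1,2,3,4$.
\end{lemma}

\begin{proof}
Taylor's formula gives $\Delta=\sigma H\tilde W+\Delta'$, where, with an error measured in Euclidean norm,
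\[
\Delta'=\tfrac12\sigma^2\{Hu+A^\top(\phi'''\circ\omega\circ\omega)\}+O_\prec(\sigma^3\sqrt n).
\]
Thus $(H\tilde W)_j\prec1$ and $|\Delta'|\prec\sigma^2\sqrt n$. Replacing $\omega$ by $\tilde\omega$ in the display costs $O_\prec(\sigma^3\sqrt n)$. Since $\|\partial_jH\|_\Fr\le C$ and $\Var_xW_i=1+O_\prec(\sigma)$,
\[
\{A^\top(\phi'''\circ\tilde\omega\circ\tilde\omega)\}_j=\tilde W^\top(\partial_jH)\tilde W=\sum_iU_{iij}+O_\prec(1+\sigma\sqrt n).
\]
Therefore $\Delta_j'=\sigma^2\delta(He_j)/2+O_\prec(1)\prec1$. For $p=2,3,4$ it follows that $\sum_j|\Delta_j'|^p\prec\sigma^4n$, which proves those cases. The case $p=1$ follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:expand}
There is a function $M(x)\prec1$, not depending on $\sigma$, such that
\[
\rho=\sigma^3(T-\E_xT)+\tfrac12\sigma^4\delta(F)+n\sigma^6M+O_\prec(n^{-1/6}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: polynomial approximation.} There is an even polynomial $q_4$ such that
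\[
|\partial_s\psi(s,w)-sq(w)-4s^3q_4(w)|\le C(1+w^6)|s|^5 .
\]
For $|s|\le1$ this is Taylor's formula. For $|s|>1$ it follows from $|\partial_s\psi|\le C(1+|w|+|s|)$. Let
\[
\hat\Delta=A^\top\Big(\sum_{p=1}^4\phi_k^{(p+1)}(\sigma\omega_k)^p/p!\Big)_k .
\]
Then $|\Delta-\hat\Delta|\prec\sigma^5\sqrt n$, so Lemma \ref{lem:Delta} holds for $\hat\Delta$ too. We expand \eqref{eq:rho} and use that lemma to discard the terms $\sigma^4\Delta_i^3$, $\sigma^4\Delta_i^4$ and $\sigma^6|\Delta_i|$. This gives $\rho=\hat\rho+O_\prec(\sigma^7n)$, where
\begin{equation}\label{eq:hat}
\hat\rho=\sum_k\sum_{p=3}^6\frac{1-p/2}{p!}\phi_k^{(p)}(\sigma\omega_k)^p+\sigma^2\sum_i\gamma_i\hat\Delta_i+\sigma^2\sum_i\eta_i\hat\Delta_i^2,
\end{equation}
with $\gamma_i=u_iq(W_i)+4\sigma^2u_i^3q_4(W_i)$ and $\eta_i=q(W_i)/2+6\sigma^2u_i^2q_4(W_i)$.

As a polynomial in $\sigma$, $\hat\rho=\sigma^3T+\sum_{j=4}^{12}\sigma^jT_j$. The three sums in \eqref{eq:hat} contribute to each $T_j$ a bounded number of terms of the respective forms
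\begin{equation}\label{eq:types}
\sum_kc_k\omega_k^p,\qquad
\sum_{i,k}c_kc_i'a_{ki}W_i^r\omega_k^p,\qquad
\sum_{i,k,l}c_kc_l'c_i''a_{ki}a_{li}W_i^r\omega_k^p\omega_l^{p'} .
\end{equation}
The exponents are bounded, and the coefficients are $O_\prec(1)$ and do not depend on $\sigma$ or $W$.

\emph{Step 2: fluctuations.} We apply \eqref{eq:ES}. For the first two forms in \eqref{eq:types}, each vector of derivatives is a bounded sum of vectors
\[
(A^{\circ p})^\top f,\qquad(A^{\circ p})^\top(f\circ Af'),\qquad f'\circ(A^{\circ p})^\top f,
\]
where $p\ge1$ and $f,f'$ have entries $O_\prec(1)$. All of these have norm $O_\prec(\sqrt n)$.

We treat $R=\sum_i\eta_i\hat\Delta_i^2$ as a whole. For $r\geq1$, the matrix $J_r=(\partial_{w_j}^r\hat\Delta_i)_{ij}$ equals $\sigma A^\top\diag(f)A^{\circ r}$ with $|f|_\infty\prec1$, so $\|J_r\|\prec\sigma$. By Leibniz's rule, $\partial_{w_j}^rR$ is a bounded sum of terms
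\[
\{J_r^\top(\eta\circ\hat\Delta)\}_j,\qquad\sum_i\eta_i(J_{r'})_{ij}(J_{r''})_{ij},\qquad O_\prec(1)(|\hat\Delta_j|+\sigma)^2 ,
\]
the last kind arising when $\eta_j$ is differentiated. By Lemma \ref{lem:Delta}, each has norm $O_\prec(\sigma^2\sqrt n)$ as a vector in $j$. Altogether
\begin{equation}\label{eq:fluct}
\hat\rho-\E_x\hat\rho=\sigma^3(T-\E_xT)+O_\prec(\sigma^4\sqrt n).
\end{equation}

\emph{Step 3: expansion of the mean.} Say that a quantity has an \emph{expansion of order $J$}, in a given norm, if it equals $\sum_{j<J}\sigma^jf_j+O_\prec(\sigma^J)$ with $f_j\prec1$ independent of $\sigma$. Bounded multilinear maps preserve this property.

Joint cumulants of powers of $W_i$ are $\mathcal C^6$ functions of $\sigma u_i$. They thus have expansions of order $4$, uniformly in $i$. For $p\ge2$, the $p$th cumulant of $\omega_k$ is $\sum_ia_{ki}^p\operatorname{cum}_p(W_i)$, and $\sum_i|a_{ki}|^p\le C$. It therefore has such an expansion uniformly in $k$. In an entrywise product of cumulant vectors of $\omega$, deleting $A\zeta$ from the first cumulants changes the $k$th entry by $O_\prec(|(A\zeta)_k|)$. By \eqref{eq:means}, every such product has an expansion of order $3$ in the norm $n^{-1/2}|\cdot|$.

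Apply the moment--cumulant formula to $W_i^r\omega_k^p\omega_l^{p'}$, regarding $W_i^r$ as a single variable. Blocks made only of copies of $\omega_k$, or only of copies of $\omega_l$, give the cumulant vectors above. By independence of the $W_i$, a block made of copies of both gives the $(k,l)$ entry of a matrix
\[
A^{\circ d}\diag(\text{cumulants})(A^{\circ d'})^\top,\qquad d,d'\ge1 .
\]
The block containing $W_i^r$, multiplied by $c_i''a_{ki}a_{li}$ and summed over $i$, gives a matrix of the same form with weights $c_i''$ on the diagonal. These matrices have expansions of order $3$ in operator norm, and so do their entrywise products.

The mean of the third form in \eqref{eq:types} is thus a bounded sum of terms $f^\top Nf'$. Here $N$ is a non-empty entrywise product of such matrices, and $f,f'$ are entrywise products of coefficient and cumulant vectors. The first two forms similarly give terms $\sum_kf_k$ and $f^\top A^{\circ d}f'$ with $d\ge1$. Hence $n^{-1}\E_xT_j$ has an expansion of order $3$ for every $j\ge4$.

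For $T$ we need one more order. Let $\bar p_2,\bar p_3$ be the vectors of means of $p_2(W_i)$ and $p_3(W_i)$. By \eqref{eq:dec},
\[
\E_xT=F\cdot\bar W+G\cdot\bar p_3+\bar p_2^\top D\bar W+S[\bar W,\bar W,\bar W].
\]
The first three terms, divided by $n$, have expansions of order $4$. Lemma \ref{lem:det} gives $\|S[u]\|+\|S[\zeta]\|\prec1$. So the last term is $(\sigma/2)^3S[u,u,u]+O_\prec(\sigma^5n)$, with $S[u,u,u]\prec n$. We conclude that
\begin{equation}\label{eq:mean}
\E_x\hat\rho=\sum_{j=3}^6\sigma^jM_j(x)+O_\prec(\sigma^7n),\qquad M_j\prec n .
\end{equation}

\emph{Step 4: the coefficients.} Since \eqref{eq:mean} holds as $\sigma\to0$ with $n$ and $x$ fixed, the $M_j$ are the Taylor coefficients of $\sigma\mapsto\E_x\hat\rho$. This function is even, because $\hat\rho$ is invariant under $(\sigma,W)\mapsto(-\sigma,-W)$ and $\nu_{-s}$ is the reflection of $\nu_s$. Thus $M_3=M_5=0$. The same invariance shows that $T$ is odd in $w$ and $T_4$ is even.

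For fixed $n$ we have $\rho_\sigma=\sigma^3T+\sigma^4T_4+O(\sigma^5)$, locally uniformly in $(x,w)$. Comparing terms of order $\sigma^4$ in the first identity of \eqref{eq:sym} gives $T_4=w\cdot\nabla_xT/2$. The density of $W$ with respect to $\mu^{\otimes n}$ has derivative $u\cdot w/2$ at $\sigma=0$, and $\int wT\,d\mu^{\otimes n}=F$. Therefore
\[
M_4=\frac12\int\{w\cdot\nabla_xT+(u\cdot w)T\}\,d\mu^{\otimes n}=\frac12\delta(F).
\]
Set $M=M_6/n$. The lemma follows from Step 1, \eqref{eq:fluct} and \eqref{eq:mean}, since $\sigma^7n+\sigma^4\sqrt n\le Cn^{-1/6}$.
\end{proof}

\subsection{The conditional central limit theorem}

We keep the conventions of the previous subsection.

\begin{lemma}\label{lem:normal}
If $f$ is bounded with three bounded derivatives, then uniformly in $y\in\R$,
\[
\E_xf\{y+\sigma^3(T-\E_xT)\}=\E f\{y+\sigma^3\sqrt n\,\theta_n(x)\cN\}+O_\prec(n^{-1/6}).
\]
\end{lemma}

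\begin{proof}
Let $\xi_j$ be the centred version of the triple $(W_j,p_2(W_j),p_3(W_j))$. Let $T^\circ(\xi)$ be the expression \eqref{eq:dec} with every triple replaced by its centred version. Then
\[
T-\E_xT-T^\circ=\bar p_2^\top D\tilde W+\tilde p_2^\top D\bar W+3S[\bar W,\tilde W,\tilde W]+3S[\bar W,\bar W,\tilde W].
\]
This is $O_\prec(\sigma\sqrt n)$, because $|\bar p_2|+|\bar W|+\|S[\bar W]\|_\Fr\prec\sigma\sqrt n$ and $\|D\|+\|S[\bar W]\|\prec1$. Terms of $T^\circ$ involving different sets of indices are uncorrelated. The covariance of $\xi_j$ is $\diag(1,\mu_4-1,\mu_6-\mu_4^2)+O_\prec(\sigma)$. Lemma \ref{lem:det}(ii) therefore gives
\[
v:=\Var_x(\sigma^3T^\circ)=n\sigma^6\theta_n^2+O_\prec(n\sigma^7).
\]

We now use Lindeberg's replacement method, as in \cite{MOO}. Replace the $\xi_j$ one at a time by independent centred Gaussian triples with the same covariances. This preserves the mean and variance of $T^\circ$. The function $T^\circ$ is affine in $\xi_j$. Its slope consists of $F_j$, $G_j$, and linear and off-diagonal quadratic forms in the other triples, whose coefficients have norm $O_\prec(1)$. The slope is thus $O_\prec(1)$ at every stage. By Taylor's formula, each replacement changes $\E f(y+\sigma^3T^\circ)$ by $O_\prec(\sigma^9)$. The total change is $O_\prec(n^{-1/2})$.

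After the replacement, $R=\sigma^3T^\circ$ is a centred polynomial in $3n$ standard normal variables. It satisfies $|\nabla R|\prec\sigma^3\sqrt n$. It also satisfies $\|\nabla^2R\|\prec\sigma^3$ by Lemma \ref{lem:det}(i), because $|z|_\infty+|Az|_\infty\prec1$ for the vector $z$ of first components of the Gaussian triples. The second order Poincar\'e inequality \cite[Theorem 2.2]{Ch} states that
\[
d_{\mathrm{TV}}\{R,N(0,v)\}\le2\sqrt5\,v^{-1}(\E|\nabla R|^4)^{1/4}(\E\|\nabla^2R\|^4)^{1/4}.
\]
If $v\ge n^{-1/4}$, this is $O_\prec(n^{-1/4})$. Otherwise both $\E f(y+R)$ and $\E f(y+\sqrt v\cN)$ equal $f(y)+O(n^{-1/4})$. Finally $v\mapsto\E f(y+\sqrt v\cN)$ is Lipschitz, so $v$ may be replaced by $n\sigma^6\theta_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By \eqref{eq:div}, $\sigma^4\E|\delta(F)|\le Cn^{-1/6}\log n$. Put $t=n\sigma^6$. For $f$ as in Lemma \ref{lem:normal}, Lemmas \ref{lem:expand} and \ref{lem:normal} give
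\begin{equation}\label{eq:pre}
\E\big[\,|\E_Xf(\rho)-\E_Xf(tM+\sqrt t\,\theta_n\cN)|\,;\,\cG\big]=O(n^{-1/7}),
\end{equation}
uniformly in $0<t\le(\ell+1)^6$.

We claim that $\Psi=M+\theta_n^2/2$ is small. Since $\Psi$ does not depend on $\sigma$, we may test it at smaller step sizes. Take $f(y)=\chi(y)(e^y-1)$, where $\chi\ge0$ is smooth, even, compactly supported and equal to one on $[-1,1]$. By \eqref{eq:sym}, $\E f(\rho)=0$ for every $\sigma$.

Let $t_n=n^{-1/20}$ and $t\in\{t_n,2t_n\}$. For large $n$, both $t|M|$ and $t\theta_n^2$ are at most $n^{-1/30}$ on $\cG$. Gaussian tail bounds then give $\E f(tM+\sqrt t\,\theta_n\cN)=e^{t\Psi}-1+O(n^{-1})$ uniformly in $x\in\cG$. Hence \eqref{eq:pre} yields $\E[e^{t\Psi}-1;\cG]=O(n^{-1/7})$ for both values of $t$. Now
\[
(e^{t_n\Psi}-1)^2=(e^{2t_n\Psi}-1)-2(e^{t_n\Psi}-1),
\]
and $|t_n\Psi|\le1$ on $\cG$ for large $n$. Consequently
\[
\E[\Psi^2;\cG]\le Ct_n^{-2}n^{-1/7}=Cn^{1/10-1/7}\to0 .
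\]

Return to $t=n\sigma_n^6\to\ell^6$. In \eqref{eq:pre} we may replace $M$ by $-\theta_n^2/2$. We may then replace $t$ by $\ell^6$, as $\E[\theta_n^2]$ is bounded. This proves \eqref{eq:clt} for smooth $f$, and uniform approximation extends it to bounded Lipschitz $f$.

On $\cG$ we have $|W|^2/n=1+O_\prec(n^{-1/6})$. All unconditional moments of the $W_i$ are bounded, by \eqref{eq:mom} and Lemma \ref{lem:exp}. Thus $|W|^2/n\to1$ in $L^1$, and $\mathcal E_n=\sigma_n^2\{\E[\alpha]+o(1)\}$. Applying \eqref{eq:clt} with $f(y)=1\wedge e^y$ completes the proof.
\end{proof}

\subsection{The diffusion limit}

\begin{proof}[Proof of Theorem \ref{thm:diff}]
Write $\sigma=\sigma_n$, $\alpha(x)=\E_x[\alpha]$ and $\alpha_*=2\Phi(-\ell^3\theta/2)>0$, so that $h=\ell^2\alpha_*$. Theorem \ref{thm:clt} gives $\alpha(X)\to\alpha_*$ in probability and $n^{1/3}\mathcal E_n\to h$. It remains to construct the coupling. Let $I$ be the acceptance indicator of one step.

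\emph{Step 1: drift.} We have $\E_x[IW]=\alpha(x)\E_xW+\operatorname{Cov}_x(I,W)$. The $W_i$ are independent given $x$, so Bessel's inequality gives
\[
|\operatorname{Cov}_x(I,W)|^2\le\max_i\Var_xW_i\le C(1+\sigma\Gamma)^2 .
\]
By \eqref{eq:mom} and $\E|u|^4\le Cn^2$,
\begin{equation}\label{eq:drift}
\E\big|\E_X[IW]-\tfrac12\alpha_*\sigma u\big|^2\le C\sigma^2\E[\{\alpha(X)-\alpha_*\}^2|u|^2]+C\sigma^6n+C=o(\sigma^2n).
\end{equation}

\emph{Step 2: noise.} We use Marton's inequality \cite{Ma}. If $P$ is a product probability measure on $\R^n$, then any probability measure $Q$ can be coupled with $P$ so that the expected number of unequal coordinates is at most $\{n\,\mathrm{KL}(Q\|P)/2\}^{1/2}$. The coupling is built from successive maximal couplings, so it is measurable in any parameter.

Given $x$ and $I=1$, the law of $W$ has density at most $1/\alpha(x)$ with respect to $\bigotimes_i\nu_{\sigma u_i}$. Its divergence from that product is thus at most $\log\{1/\alpha(x)\}$. On $\cG$, each $\nu_{\sigma u_i}$ is within $o(1)$ of $\mu$ in total variation, uniformly. So for $x\in\cG$ with $\alpha(x)\ge\alpha_*/2$, the accepted noise can be coupled with $\xi\sim\mu^{\otimes n}$ so that on average $o(n)$ coordinates differ, uniformly in $x$.

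Draw $I$ and $J\sim\mathrm{Bernoulli}(\alpha_*)$ from a common uniform variable. If $I=J=1$ and $x$ is as above, use this coupling. Otherwise draw $W$ from its law given $I$, and draw $\xi\sim\mu^{\otimes n}$ independently. For every $x$, the pair $(J,\xi)$ has law $\mathrm{Bernoulli}(\alpha_*)\otimes\mu^{\otimes n}$. When $X\sim\pi_n$, we have $n^{-1}\sum_i\PP(IW_i\ne J\xi_i)\to0$. As fourth moments are bounded, Cauchy--Schwarz gives
\begin{equation}\label{eq:noise}
\E|IW-J\xi|^2=o(n).
\end{equation}

\emph{Step 3: summation.} Use this coupling at every step. The pairs $(J(k),\xi(k))$ are then independent and identically distributed, and independent of $X(0)$. For an $\R^n$-valued process $R$ put $\|R\|_*^2=n^{-1}\sum_i\E\sup_{t\le t_*}R_i(t)^2$. Each increment of the chain is
\[
\sigma IW=\tfrac12\alpha_*\sigma^2u+\sigma J\xi+\sigma\big(IW-\E_X[IW]-J\xi\big)+\sigma\big(\E_X[IW]-\tfrac12\alpha_*\sigma u\big).
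\]
There are $O(\sigma^{-2})$ steps up to time $t_*$, and the chain is stationary. The partial sums of the third terms form a martingale, whose norm $\|\cdot\|_*$ tends to zero by Doob's inequality and \eqref{eq:noise}. The norm of the partial sums of the fourth terms tends to zero by Cauchy--Schwarz and \eqref{eq:drift}. Since $\E u_i^2\le C$, the partial sums of the first terms are within $o(1)$ of $\frac h2\int_0^tu(\bar X(s))\,ds$.

Retain only the $\xi(k)$ with $J(k)=1$. Their partial sums form $n$ independent random walks $\Sigma_1,\dots,\Sigma_n$ with step law $\mu$, independent of $X(0)$ and of the $J(k)$. The second terms sum to $\sigma\Sigma(N_t)$, where $N_t=\sum_{k<\lfloor n^{1/3}t\rfloor}J(k)$. We have $\sigma^2N_t\le C$, and $\sigma^2N_t\to ht$ in probability, uniformly on $[0,t_*]$.

By Donsker's theorem and Skorokhod's representation, we can attach a standard Brownian motion $B_i^0$ to each $\Sigma_i$ such that $\sup_{t\le C}|\sigma\Sigma_i(\lfloor t/\sigma^2\rfloor)-B_i^0(t)|\to0$ in probability. We use the same coupling for each $i$, with independent extra randomness. Fourth moments of these suprema are bounded, so convergence also holds in $L^2$. Then $B(t)=h^{-1/2}B^0(ht)$ is an $n$-dimensional Brownian motion independent of $X(0)$, and
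\[
\bar X(t)=X(0)+\frac h2\int_0^tu(\bar X(s))\,ds+\sqrt h\,B(t)+R(t),\qquad\|R\|_*\to0 .
\]

Let $V$ solve \eqref{eq:sde} with this $B$. Since $u$ is $C$-Lipschitz, Gronwall's inequality gives $\sup_t|\bar X-V|\le C\sup_t|R|$. Applying Cauchy--Schwarz in time to each coordinate of the equation then gives
\[
\sum_i\sup_t|\bar X_i-V_i|^2\le C\int_0^{t_*}|u(\bar X)-u(V)|^2\,ds+2\sum_i\sup_tR_i^2\le C\sum_i\sup_tR_i^2 .
\]
Hence $\|\bar X-V\|_*\le C\|R\|_*\to0$.
\end{proof}

\end{document}
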